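# Sobolev Training at Arbitrary Points: One Sample per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev Training fits a model to the gradients of a target function as well as to its values. In input dimension $d$ a sample then carries $d+1$ numbers, which suggests that a model with $P$ parameters needs $P/(d+1)$ samples. We test this count against the measure proposed along with the method: the least number $K_{sob}$ of *arbitrarily placed* samples that identifies every member of the model. For $d\ge2$, no finite number of values achieves this. We show that with gradients $P$ samples do, for almost every smooth network in a natural class with frozen hidden layers. The division by $d+1$, however, is lost: for all $d\ge3$ these networks satisfy $P-2d^4<K_{sob}\le P$. We then prove a topological bound for all continuously parametrised models, linear or not. Asymptotically, a sample identifies at most 4 parameters in infinitely many dimensions, and at most $d^{1/2+o(1)}$ in almost all dimensions. If $n\ge2$ is a power of two and $d\equiv1,2\pmod{4^{n-1}}$, the largest model identified by any $n$ samples has exactly $2n+d-1$ parameters.

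## 1 Introduction

A neural network is usually fitted to the values of a target function. When the target is another network or a differentiable simulator, its input gradients are available too, and Czarnecki et al. [9] proposed to fit both. To explain why this saves data, they defined $K_{reg}$ and $K_{sob}$: the numbers of distinct points that identify a function within a given family, without and with derivatives. They proved $K_{sob}<K_{reg}$ in several examples. From a count for affine pieces, they suggested a possible saving by a factor of $d+1$.

Their definition asks for identification from *every* set of points of the given size. On the line this is a familiar property of polynomials. In higher dimensions it is a strong requirement, and it is unclear whether any rich family meets it. We ask whether $K_{sob}$ can be finite for large models in dimension $d\ge2$, and how small it can then be.

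Several lines of work come close to this question. The Mairhuber–Curtis theorem [8, 17] rules out unique interpolation of values at arbitrary points when $d\ge2$. Multivariate Hermite interpolation is also known to be singular for some placements of the nodes [16, 18]. Those results concern the case of as many data as parameters, and do not say how many extra samples repair the failure. At *generic* points, polynomials attain the factor $d+1$ outside a known list of exceptions [1], and $2P+1$ values identify any analytic family [20]; see also [2, 13]. The average-case error of Sobolev Training with random features is analysed in [11].

The theory of regular and skew embeddings [3, 7, 12] treats the dual problem of fitting all data at arbitrary points. Closest in method to our universal bounds are the multiplicity theorems of Karasev [15] and Blagojević and Karasev [4], which use characteristic classes over configuration spaces. Our bound for typical models uses Chmutov's Chebyshev hypersurfaces [6], whose nodes were studied algebraically in [10]. Hypersurfaces with many independent singularities were constructed in [19, 22].

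As far as we know, the size of $K_{sob}$ for large models in several variables has not been studied. We make three contributions. (**1**) We determine $K_{sob}$ for typical smooth feature models in every dimension $d\ge3$, up to an additive term independent of model size. (**2**) We prove a lower bound for all models, governed by the binary expansion of $d$. (**3**) We construct models that match the topological obstruction exactly, for infinitely many dimensions and sample sizes.

## 2 Sobolev Sample Complexity

Fix a nonempty open set $\Omega\subseteq\mathbb R^d$. For a real function $f\in\mathcal C^1(\Omega)$, write
$$Jf(x)=(f(x),\nabla f(x))\in\mathbb R^{d+1}.$$
A *double zero* of $f$ is a point where $Jf$ vanishes.

Following [9], $K_{reg}(\mathcal F)$ is the least $n$ such that any two members of $\mathcal F$ with equal values at $n$ distinct points coincide. Replacing values by $J$ defines $K_{sob}(\mathcal F)$. Either may be infinite. Thus $K_{sob}\le n$ says that the difference of two distinct members has fewer than $n$ double zeros. This guarantee holds for any way of collecting distinct inputs. It also means that $n+2e$ samples identify the target when $e$ of their labels are arbitrarily corrupted.

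A *$P$-parameter family* is an injective map $\theta\mapsto f_\theta$ from a nonempty open subset of $\mathbb R^P$ to $\mathcal C^1(\Omega)$, with $Jf_\theta(x)$ jointly continuous in $(\theta,x)$. Lower bounds for such a family pass to every class containing it. Sampling at $K_{sob}$ fixed points is a continuous injection, so
$$P\le(d+1)K_{sob}.\tag{1}$$
We want to know how far (1) is from the truth.

Let $\Pi_k$ denote the polynomials of degree at most $k$ in $d$ variables. A linear space $V\subset\mathcal C^\infty(\Omega)$ is *in general position at $x_0$* if, for every $k$, the Taylor map $V\to\Pi_k$ at $x_0$ is injective or surjective.

## 3 Theory and motivation

Proofs are collected in the Supplementary Materials. We start with a form of the Mairhuber–Curtis obstruction, recorded for comparison.

**Proposition 1.** *If $d\ge2$ and $P\ge2$, every $P$-parameter family has $K_{reg}=\infty$.*

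Gradients remove this obstruction. A sample imposes $d+1$ equations, while whoever places it controls only $d$ coordinates, so one equation is left over.

To make this precise, let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial, with $\sigma'$ nowhere zero. Examples are tanh, the sigmoid and softplus. Consider two frozen hidden layers and a trainable linear output:
$$\psi_l(x)=\sigma(w_l\cdot x+b_l),\qquad \phi_j=\sigma\Big(\sum_{l=1}^W c_{jl}\psi_l+e_j\Big),\qquad V=\operatorname{span}(\phi_1,\dots,\phi_P).\tag{2}$$

**Theorem 1.** *Let $W\ge(2d+1)P$ and $x_0\in\Omega$. For Lebesgue-almost every choice of hidden weights and biases, $\dim V=P$ and:*

*(a) $K_{sob}(V)\le P$;*

*(b) values and gradients at almost every tuple of $\lceil P/(d+1)\rceil$ points identify all members of $V$;*

*(c) $V$ is in general position at $x_0$.*

There is a factor of $d+1$ between (a) and (b). The next theorem shows that (a) gives the correct worst case.

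**Theorem 2.** *If a $P$-dimensional space $V$ is in general position at some point, then*
$$K_{sob}(V)>P-2d^4\quad(d\ge3),\qquad K_{sob}(V)>P-5\sqrt P-19\quad(d=2).$$
*The same bounds hold for a jointly smooth $P$-parameter family whose derivatives $\partial f_\theta/\partial\theta_j$ span such a space at some $\theta$.*

**Corollary 1.** *For $d\ge3$, $P\ge2$ and $W\ge(2d+1)P$, almost every model (2) satisfies*
$$K_{reg}=\infty,\qquad P-2d^4<K_{sob}\le P.$$

Theorem 2 also covers almost every frozen single hidden layer with an analytic non-polynomial activation (Remark 1).

A specially designed model might do better than a typical one. Our next bound applies to all designs. Let $\beta(k)$ be the number of ones in the binary expansion of $k$, and put
$$c_d=2^{\beta(d')},\qquad\text{where $d'$ is the odd one of $d-1$ and $d$.}$$

**Theorem 3.** *Every $P$-parameter family with $K_{sob}\le n$ satisfies*
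$$P\le c_d\,n+2d+\log_2(n+1).$$
*If $d=1$ then $P\le2n$, and if $d=2$ then $P\le2n+\beta(n)$.*

For $d=2^s+1$ and $d=2^s+2$ with $s\ge1$, we have $c_d=4$. In these dimensions the random model (2) is asymptotically within a factor of 4 of the best possible model, however large $d$ is. Binary digit sums concentrate around half the number of digits, so $c_d=d^{1/2+o(1)}$ along a set of dimensions of density one.

The argument behind Theorem 3 is exact in infinitely many cases.

**Theorem 4.** *Let $n\ge2$ be a power of two, and let $d\equiv1$ or $2\pmod{4^{n-1}}$. The largest $P$ for which some $P$-parameter family has $K_{sob}\le n$ is*
$$P=(d+1)+2(n-1).$$
*It is attained by a linear space of polynomials.*

For example, in dimension $101$ one sample can identify a model with $102$ parameters. Two arbitrary samples can identify a model with $104$, and no larger one.

We have $c_d<d+1$ unless $d+1$ is a power of two. For linear models, odd primes cover those dimensions too.

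**Proposition 2.** *Let $d\ge3$, and let $V\subset\mathcal C^1(\Omega)$ have dimension $P$ and $K_{sob}(V)\le n$. For every prime $p\ge\max(n,d+2)$,*
$$P\le(\lfloor d/2\rfloor+2)\,p+d.$$

By the prime number theorem one can take $p=(1+o(1))n$. Together with Theorem 3 for $d=2$, this shows that growing linear models can attain $K_{sob}\sim P/(d+1)$ only when $d=1$.

## 4 Extremal Models

We now construct the models of Theorem 4, in three steps.

### 4.1 The line

A nonzero polynomial of degree below $2n$ has fewer than $n$ double zeros. These polynomials therefore form a space $V_1$ with $\dim V_1=2n$ and $K_{sob}\le n$.

### 4.2 The plane

Let $V_2$ consist of the functions $\operatorname{Re}h(x_1+ix_2)$, where $h$ is a complex polynomial of degree at most $n$. Its dimension is $2n+1$. The gradient of $\operatorname{Re}h$ vanishes exactly where $h'$ does, which is at fewer than $n$ points unless $h$ is constant. A nonzero constant has no zeros, so $K_{sob}(V_2)\le n$.

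By Theorems 1–3, the best models in the plane thus have $K_{sob}\sim P/2$, while typical ones have $K_{sob}\sim P$.

### 4.3 Higher dimensions

For each $k$ there are symmetric matrices $E_1,\dots,E_k$ of size $2^{k-1}$ that anticommute and square to the identity. This is the classical Clifford construction: start from $E_1=(1)$, and pass from $k$ to $k+1$ using
$$E_j\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad(j\le k),\qquad I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $(\sum_j a_jE_j)^2=|a|^2I$, so every nontrivial combination is invertible.

Let $n\ge2$ and $d\equiv e\pmod{4^{n-1}}$, with $e\in\{1,2\}$. The case $d=e$ is done, so assume $d>e$. Repeating diagonal blocks gives $2n-2$ such matrices of size $d-e$. Let $h_1,\dots,h_{2n-2}$ be a basis of a complement of the affine functions in $V_e$. On $\mathbb R^e\times\mathbb R^{d-e}$, consider
$$f(x,y)=\ell(x,y)+\sum_{j=1}^{2n-2}a_j\big(h_j(x)+y^\top E_jy\big),\qquad \ell\text{ affine}.\tag{3}$$
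This space has dimension $2n+d-1$.

If $a=0$ and $f\ne0$, there is no double zero. If $a\ne0$, the equation $\nabla_yf=0$ has a unique solution $y^*$, which does not depend on $x$. The function $f(\cdot,y^*)$ is a nonzero member of $V_e$, so it has fewer than $n$ double zeros. Hence (3) has $K_{sob}\le n$.

## 5 Discussion and Conclusion

For the models (2), gradients offer two different benefits. At generic inputs they divide the number of samples by $d+1$. At arbitrary inputs they make identification possible at all, at a price of about one sample per parameter. Theorems 3 and 4 limit how far any choice of architecture can combine the two.

These results concern exact identification of scalar functions, and they do not conflict with the gains in test error reported in [9]. For ReLU networks with trainable hidden layers, $K_{sob}$ is generally infinite, because two such networks can agree on an open set.

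One gap remains. The answer for typical models holds in every dimension, but our universal bound gives a constant rate only when $\beta(d')$ is bounded. For nonlinear families with $d+1$ a power of two, it does not improve on (1). We do not know whether $P\le CK_{sob}+O_d(1)$ holds with an absolute constant $C$. Nor do we know a sequence of models in a fixed dimension $d\ge3$, with $P\to\infty$, for which $P/K_{sob}$ stays above a constant greater than 1.

---

# Supplementary Materials

## 1 Proofs

Given a $P$-parameter family, fix a parameter $\theta_0$ and a small $\rho>0$, and set
$$g_u=f_{\theta_0+\rho u}-f_{\theta_0-\rho u},\qquad u\in S^{P-1}.\tag{4}$$
Each $g_u$ is a difference of distinct members, and $g_{-u}=-g_u$.

### 1.1 Values alone

*Proof of Proposition 1.* Take a ball $B$ whose closure lies in $\Omega$. The function $u\mapsto\int_Bg_u$ is odd and continuous on a connected sphere, so it vanishes at some $u$. Then $g_u$ either vanishes on $B$ or takes both signs there. Since $d\ge2$, a finite set cannot disconnect $B$. In both cases $g_u$ has infinitely many zeros. ∎

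### 1.2 One sample per parameter suffices

A *local functional* is a finite linear combination of partial derivatives, of any order including zero, evaluated at points of $\Omega$. Write $\psi_\omega(x)=\sigma(w\cdot x+b)$ for $\omega=(w,b)$.

**Lemma 1.** *If $\ell$ is a nonzero local functional, the analytic function $\omega\mapsto\ell(\psi_\omega)$ is not identically zero.*

*Proof.* Polynomials interpolate any finite set of derivative data, so $\ell(x^k)\ne0$ for some multi-index $k$. At $w=0$,
$$\partial_w^k\,\ell(\psi_\omega)=\sigma^{(|k|)}(b)\,\ell(x^k).$$
This is nonzero for some $b$, because $\sigma$ is not a polynomial. ∎

The next lemma uses the dimension argument of [2, 20].

**Lemma 2.** *If $W\ge(2d+1)P$, then for almost every first layer, $L=\operatorname{span}(\psi_1,\dots,\psi_W)$ interpolates arbitrary values and gradients at any $P$ distinct points.*

*Proof.* Let $Z$ be the manifold of tuples $z=(x_1,\dots,x_P,\lambda)$, with the $x_i$ distinct and $\lambda$ a unit vector in $(\mathbb R^{d+1})^P$. Its dimension is $(2d+1)P-1<W$. Put
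$$G(z,\omega)=\sum_i\lambda_i\cdot J\psi_\omega(x_i).$$
Interpolation fails exactly when some $z$ satisfies $G(z,\omega_l)=0$ for all $l\le W$.

By Lemma 1, $G(z,\cdot)$ vanishes to finite order at each of its zeros. At such a zero there is therefore a multi-index $k$ with $\partial_\omega^kG=0$ and $\nabla_\omega\partial_\omega^kG\ne0$. So the failing tuples $(z,\omega_1,\dots,\omega_W)$ are covered by countably many sets of the form
$$\{\partial_\omega^{k_l}G(z,\omega_l)=0,\ \ \nabla_\omega\partial_\omega^{k_l}G(z,\omega_l)\ne0\ \text{ for all }l\le W\}.$$
Each is a submanifold of codimension $W>\dim Z$. Its projection to the space of first layers has measure zero. ∎

*Proof of Theorem 1.* (a) Fix a first layer as in Lemma 2. Let $\eta\in\mathbb R^N$ collect the parameters of the second layer. For $a\in S^{P-1}$ and distinct $x_1,\dots,x_P$, put
$$\Phi(\eta,a,x)=\Big(J\big(\textstyle\sum_ja_j\phi_j\big)(x_i)\Big)_{i\le P}\in\mathbb R^{P(d+1)}.$$

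Choose $j$ with $a_j\ne0$, and write $\phi_j=\sigma(h_j)$. To first order, varying the weights $c_{jl}$ changes the function by $a_j\sigma'(h_j)g$, with $g\in L$ arbitrary. Multiplication by the nowhere vanishing function $a_j\sigma'(h_j)$ acts invertibly on the pair (value, gradient) at each point. Hence $\Phi$ is a submersion.

Its zero set is therefore empty or a manifold of dimension
$$N+(P-1)+Pd-P(d+1)=N-1.$$
The projection of this set to $\mathbb R^N$ has measure zero. For every other $\eta$, no nontrivial combination of the $\phi_j$ has $P$ double zeros. In particular, the $\phi_j$ are linearly independent. The set of bad pairs of layers is a countable union of compact sets, so Fubini's theorem gives (a).

(b), (c) Let $\ell_1,\dots,\ell_P$ be linearly independent local functionals, with $\ell_1$ a point evaluation. We claim that $\det(\ell_i(\phi_j))\ne0$ for almost every choice of hidden parameters. The determinant is analytic, so one nonzero instance suffices.

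Write $\ell=(\ell_1,\dots,\ell_P)$. By Lemma 1 the vectors $\ell(\psi_\omega)$ span $\mathbb R^P$, and $\ell(1)\ne0$. Choose the first layer so that $\ell(1),\ell(\psi_2),\dots,\ell(\psi_P)$ is a basis. Pick $e$ with $\sigma(e)\ne0$, and take $\phi_1=\sigma(e)$ and $\phi_j=\sigma(e+\varepsilon\psi_j)$ for $j\ge2$. As $\varepsilon\to0$,
$$\ell(\phi_j-\phi_1)/\varepsilon\to\sigma'(e)\,\ell(\psi_j).$$
The determinant is thus nonzero for small $\varepsilon\neq0$, which proves the claim.

For (c), take the first $P$ Taylor coefficients at $x_0$, listed by increasing degree. For (b), take $P$ of the value and gradient functionals at a fixed tuple of $\lceil P/(d+1)\rceil$ distinct points, and apply Fubini's theorem over tuples. ∎

**Remark 1.** By Lemma 1, $\det(\ell_i(\psi_{\omega_j}))$ is also a nonzero analytic function. So (b) and (c) hold for almost every single hidden layer of width $P$, with no assumption on $\sigma'$.

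### 1.3 One sample per parameter is necessary

We need a polynomial whose double zeros impose almost as many independent conditions as there are polynomials of the next degree.

**Lemma 3.** *Let $d\ge2$ and $r\ge3$. There are a polynomial $Q\in\Pi_r$ and a nonempty finite set $X$ of double zeros of $Q$, each with invertible Hessian, such that*
$$\kappa:=\dim\{g\in\Pi_{r+1}:g|_X=0\}\le\begin{cases}2d^4,&d\ge3,\\ 19+7r/2,&d=2.\end{cases}$$

*Proof.* **The polynomial.** Let $T_r$ and $U_k$ be the Chebyshev polynomials, defined by $T_r(\cos\vartheta)=\cos r\vartheta$ and $U_k(\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$. The critical points of $T_r$ are $\cos(j\pi/r)$ for $1\le j<r$. They are nondegenerate, with critical values $(-1)^j$.

Let $A$ be the set of those with $j$ odd and $B$ the set of those with $j$ even. Then $|A|=\lfloor r/2\rfloor$ and $|B|=\lfloor(r-1)/2\rfloor$. Let $X_i$ be the grid of points whose $i$-th coordinate is in $B$ and whose other coordinates are in $A$. Put
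$$X=\bigcup_{i=1}^dX_i,\qquad Q(x)=\sum_{i=1}^dT_r(x_i)+d-2.$$
Every point of $X$ is a double zero of $Q$, with an invertible diagonal Hessian.

**A reflection identity.** For $0\le k\le r-2$, the sine formula gives
$$U_{r-2-k}=U_k\ \text{ on }A,\qquad U_{r-2-k}=-U_k\ \text{ on }B.\tag{5}$$
Call $k$ *low* if $k<|A|$, and *high* if $|A|\le k\le r-2$. The reflection $k\mapsto r-2-k$ matches the high indices with the indices below $|B|$. If $r$ is even, there is one further low index, $k=|B|$. It is fixed by the reflection, so its $U_k$ vanishes on $B$.

**Discarding part of a basis.** The products $U_k(x)=\prod_iU_{k_i}(x_i)$ with $|k|\le r+1$ form a basis of $\Pi_{r+1}$. Discard those with an entry at least $r-1$, and those with two entries at least $|A|$. Since $2|A|\ge r-1$, the number discarded is at most
$$\Big(d+\binom d2\Big)\binom{d+2}2=\binom{d+1}2\binom{d+2}2.\tag{6}$$

Each remaining multi-index is of one of two kinds. It is either a vector $b$ of low entries, or a vector $b^{(i)}$ obtained from such a $b$ by reflecting one entry $b_i<|B|$. In the second case the degree bound reads
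$$|b|\le2b_i+3.\tag{7}$$

**The remaining kernel.** Suppose that
$$g=\sum_b\alpha_bU_b+\sum_{b,i}\alpha_{b,i}U_{b^{(i)}}$$
vanishes on $X$, where coefficients of absent terms are set to zero. Put $s_b=\alpha_b+\sum_j\alpha_{b,j}$. By (5),
$$g|_{X_i}=\sum_{b:\,b_i<|B|}(s_b-2\alpha_{b,i})\,U_b|_{X_i}.$$
The functions $U_b$ in this sum form a basis of all functions on the grid $X_i$. Therefore
$$s_b=2\alpha_{b,i}\qquad\text{whenever }b_i<|B|.\tag{8}$$
In particular, the numbers $s_b$ determine $g$.

Call $b$ *exceptional* if $|b|\le2\min_ib_i+3$, or if all its entries equal $|B|$. If $b$ is not exceptional, choose $i$ with $b_i$ minimal. Then $b_i<|B|$ and (7) fails, so $\alpha_{b,i}=0$, and (8) gives $s_b=0$. Hence $\kappa$ is at most (6) plus the number of exceptional vectors.

**Counting.** Let $d\ge3$, and write $b=m(1,\dots,1)+b'$ with $m=\min_ib_i$. The inequality $|b|\le2m+3$ implies $m+|b'|\le3$, which has $\binom{d+4}3$ solutions in nonnegative integers. Thus
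$$\kappa\le\binom{d+1}2\binom{d+2}2+\binom{d+4}3+1.$$
The right side is a quartic in $d$ with nonnegative coefficients, and equals $96$ at $d=3$. It is therefore at most $\frac{96}{81}d^4\le2d^4$.

For $d=2$, the inequality says $|b_1-b_2|\le3$, which has at most $7|A|$ low solutions. So $\kappa\le18+7r/2+1$. ∎

*Proof of Theorem 2.* Take the point of general position to be the origin. Choose $r$ with $\dim\Pi_r\le P<\dim\Pi_{r+1}$. If $r\le2$, then $P<\binom{d+3}3$ and the claimed bounds are negative. So assume $r\ge3$.

**Rescaling.** The Taylor map from $V$ is onto $\Pi_r$ and injective into $\Pi_{r+1}$. Hence $V$ has a basis $v_1,\dots,v_P$ whose lowest-order Taylor terms $q_j$ are all the monomials of degree at most $r$, followed by linearly independent forms of degree $r+1$. The span $V_0$ of the $q_j$ has dimension $P$ and satisfies $\Pi_r\subseteq V_0\subseteq\Pi_{r+1}$. By Taylor's theorem,
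$$v_j^\varepsilon(x):=\varepsilon^{-\deg q_j}v_j(\varepsilon x)\longrightarrow q_j(x)$$
in $\mathcal C^2$ on compact sets as $\varepsilon\to0$. Set $v_j^0=q_j$.

**A regular zero.** Take $Q$ and $X$ from Lemma 3, and write $Q=\sum_ja_j^*q_j$. Restriction from $V_0$ to $X$ has rank $s\ge P-\kappa$. Choose distinct $x_1,\dots,x_s\in X$ such that evaluation $V_0\to\mathbb R^s$ is onto. Define
$$\Psi_\varepsilon(a,y_1,\dots,y_s)=\Big(J\big(\textstyle\sum_ja_jv_j^\varepsilon\big)(y_i)\Big)_{i\le s}.$$
The map $\Psi_0$ vanishes at $(a^*,x_1,\dots,x_s)$. Since $\nabla Q(x_i)=0$, its derivative there is
$$(q,\xi_1,\dots,\xi_s)\longmapsto\big(q(x_i),\ \nabla q(x_i)+\nabla^2Q(x_i)\xi_i\big)_{i\le s},\qquad q\in V_0.$$
This is onto: choose $q$ to match the values, and then each $\xi_i$ to match the gradient.

**Perturbation.** A zero with surjective derivative persists under $\mathcal C^1$-small perturbations. For small $\varepsilon>0$, the map $\Psi_\varepsilon$ therefore has such a zero $(a,y)$ nearby, with $a\ne0$ and the $y_i$ distinct. The corresponding nonzero member of $V$ has double zeros at $\varepsilon y_1,\dots,\varepsilon y_s$. Thus
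$$K_{sob}(V)>s\ge P-\kappa.$$
For $d=2$, we have $r\le\sqrt{2P}$, so $7r/2\le5\sqrt P$.

For a nonlinear family, fix this $\varepsilon$. Choose linear coordinates on the parameter space so that $\partial_jf_{\theta_0}(\varepsilon x)=v_j^\varepsilon(x)$ at the given parameter $\theta_0$. As $\tau\to0$,
$$\tau^{-1}(f_{\theta_0+\tau a}-f_{\theta_0})(\varepsilon x)\longrightarrow\sum_ja_jv_j^\varepsilon(x),$$
locally uniformly with all derivatives in $(a,x)$. The regular zero persists once more. It gives two distinct members whose difference has $s$ double zeros. ∎

Corollary 1 follows from Proposition 1 and Theorems 1 and 2.

### 1.4 The bound for all families

Cohomology in this subsection has coefficients in $\mathbb F_2$. We use Steenrod's external square ([21, Ch. VII]; [14, §4.L]) in the following standard form. For a space $Y$, let
$$\Gamma Y=S^\infty\times_{\mathbb Z/2}(Y\times Y),$$
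where $\mathbb Z/2$ acts antipodally on $S^\infty$ and swaps the two factors. Each $\alpha\in H^m(Y)$ has a natural class $\Gamma\alpha\in H^{2m}(\Gamma Y)$ with two properties.

* **(S1)** If $\alpha$ vanishes on an open set $O$, then $\Gamma\alpha$ vanishes on $S^\infty\times_{\mathbb Z/2}(O\times Y\cup Y\times O)$. This is naturality of the construction for the pair $(Y,O)$.
* **(S2)** The restriction of $\Gamma\alpha$ to the diagonal $\mathbb{RP}^\infty\times Y$ is $\sum_{j=0}^m w^j\times Sq^{m-j}\alpha$, where $w$ generates $H^1(\mathbb{RP}^\infty)$.

We also use $Sq^k(t^m)=\binom mk t^{m+k}$ for a class $t$ of degree one.

Let $S$ be a manifold with a free involution $u\mapsto-u$, and let $t\in H^1(S/\pm)$ be the class of the double cover. Call a continuous map $F:S\times\mathbb R^d\to\mathbb R^{d+1}$ *odd* if $F(-u,x)=-F(u,x)$. An *$n$-pattern* is a nonempty compact set $\mathcal C$ of $n$-tuples of distinct points of $\mathbb R^d$. Define
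$$S(F,\mathcal C)=\{u\in S:\text{ every tuple in }\mathcal C\text{ contains a point $x$ with }F(u,x)\ne0\}.$$
This set is invariant under the involution, and it is open because $\mathcal C$ is compact.

We say that $\mathcal C$ *has cost $m$* if $t^m$ vanishes on $S(F,\mathcal C)/\pm$ for all $S$ and all odd $F$. Translating or dilating a pattern preserves this property.

**Lemma 4.** *(a) A single point has cost $d+1$.*

*(b) Given an $n_1$-pattern of cost $m_1$ and an $n_2$-pattern of cost $m_2$, there is an $(n_1+n_2)$-pattern of cost $m_1+m_2$.*

*(c) If some $n$-pattern has cost $m$, then every $P$-parameter family with $K_{sob}\le n$ has $P\le m$.*

*Proof.* (a) Where $F(u,x)\ne0$, normalising it defines a map from the quotient to $\mathbb{RP}^d$ that pulls the generator back to $t$. So $t^{d+1}=0$ there.

(b) Move the patterns into disjoint balls and take their product. Then
$$S(F,\mathcal C_1\times\mathcal C_2)=S(F,\mathcal C_1)\cup S(F,\mathcal C_2).$$
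If two classes vanish on two open sets respectively, their cup product vanishes on the union.

(c) Let $h$ be a homeomorphism from $\mathbb R^d$ onto a ball in $\Omega$. With $g_u$ as in (4), put $S=S^{P-1}$ and $F(u,x)=(Jg_u)(h(x))$. Each $F(u,\cdot)$ has fewer than $n$ zeros, so $S(F,\mathcal C)=S$. Hence $t^m=0$ on $\mathbb{RP}^{P-1}$, which forces $m\ge P$. ∎

Two copies of a pattern cost less if they may rotate around each other. Iterated antipodal pairs are a familiar device in the topology of configuration spaces, and are used for multiplicity bounds in [15].

**Lemma 5.** *Suppose that an $n$-pattern has cost $m$, that $0\le i\le d-1$, and that $\binom mi$ is odd. Then some $2n$-pattern has cost $2m-i$.*

*Proof.* Shrink the given pattern $\mathcal C$ into the open unit ball, and view $S^i$ as a unit sphere in $\mathbb R^d$. Then
$$\mathcal C'=\{(v+C_1,\,-v+C_2):v\in S^i,\ C_1,C_2\in\mathcal C\}$$
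is a $2n$-pattern. Given $S$ and $F$, replace $S$ by $S(F,\mathcal C')$ and put $M=S/\pm$. We must show that $t^{2m-i}=0$ on $M$.

Let the involution act on the first factor of $S\times S^i$. The quotient is $Y=M\times S^i$, with projection $\pi:Y\to M$. The map $G((u,v),x)=F(u,v+x)$ is odd. By hypothesis, $\pi^*t^m$ vanishes on the open set
$$O=(S\times S^i)(G,\mathcal C)/\pm.$$

For each $z\in M$ and $v\in S^i$, at least one of $(z,v)$ and $(z,-v)$ lies in $O$. Otherwise $F(u,\cdot)$ would vanish on a whole tuple of $\mathcal C'$, for $u$ above $z$. Therefore the map
$$\gamma:\mathbb{RP}^i\times M\to\Gamma Y,\qquad \gamma(\pm v,z)=[v,(z,v),(z,-v)],$$
has its image in the subspace appearing in (S1). So $\gamma^*\Gamma(\pi^*t^m)=0$.

The composition of $\gamma$ with $\Gamma\pi:\Gamma Y\to\Gamma M$ is the diagonal inclusion. By naturality and (S2),
$$\sum_{j=0}^iw^j\times Sq^{m-j}(t^m)=0\quad\text{in }H^*(\mathbb{RP}^i\times M).$$
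By the Künneth theorem, the coefficient of $w^i$ vanishes. That coefficient is $\binom mi t^{2m-i}=t^{2m-i}$. ∎

*Proof of Theorem 3.* Write $D=d-1=\sum_{k\ge0}\delta_k2^k$ in binary. For $k\ge1$, put
$$m_k=2^k\lfloor D/2^k\rfloor+2^k+\delta_0,\qquad n_k=2^{\#\{1\le j<k\,:\,\delta_j=0\}}.$$
We claim that
$$\text{for every }k\ge1,\text{ some $n_k$-pattern has cost }m_k.\tag{9}$$

For $k=1$ we have $n_1=1$ and $m_1=d+1$, so this is Lemma 4(a). If $\delta_k=1$, then $(n_{k+1},m_{k+1})=(n_k,m_k)$ and there is nothing to prove.

If $\delta_k=0$, take
$$i=m_k-2^k=2^k\lfloor D/2^k\rfloor+\delta_0\le D.$$
Digit $k$ of $i$ is zero, so the binary ones of $i$ are among those of $m_k$. By Lucas' theorem, $\binom{m_k}i$ is odd. Lemma 5 gives a pattern with $2n_k=n_{k+1}$ points and cost $m_k+2^k=m_{k+1}$. This proves (9).

Let $l\ge1$ be minimal with $2^l\ge d$, so that $2^l\le2d$. Since $c_d=2^{1+\delta_1+\delta_2+\cdots}$, for $k\ge l$ we have
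$$n_k=2^k/c_d,\qquad m_k=2^k+\delta_0.$$

Put $q=\lceil n/n_l\rceil\le n$. Using Lemma 4(b), combine the patterns of index $l+j$, where $j$ runs over the positions of the binary ones of $q$. The result has $qn_l\ge n$ points and cost $2^lq+\delta_0\beta(q)$. By Lemma 4(c),
$$P\le2^lq+\delta_0\beta(q)\le c_dn+2d+\log_2(n+1).$$
For $d=1,2$ we have $l=1$, $q=n$ and $\delta_0=d-1$, which gives the two sharper bounds. ∎

*Proof of Theorem 4.* Write $n=2^j$. Since $2n$ divides $4^{n-1}$, the hypothesis gives $\delta_1=\dots=\delta_j=0$. Hence $n_{j+1}=n$ and $m_{j+1}=D+2n$. By (9) and Lemma 4(c), $P\le2n+d-1$. The models of Section 4 attain this value. ∎

### 1.5 Linear families in every dimension

Let $\mathrm{Conf}_p$ be the space of $p$-tuples of distinct points of $\mathbb R^d$, on which $\mathbb Z/p$ acts freely by cyclic shifts. We use the following theorem from [5]. For $p$ prime and $d\ge2$, the map
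$$H^k(B\mathbb Z/p;\mathbb F_p)\to H^k\big(\mathrm{Conf}_p/(\mathbb Z/p);\mathbb F_p\big)$$
induced by the classifying map is injective for $k\le(d-1)(p-1)$. The Chern class calculation below follows the one used for complex regular embeddings in [3].

*Proof of Proposition 2.* Identify a ball in $\Omega$ with $\mathbb R^d$ by a homeomorphism. Over $\mathrm{Conf}_p/(\mathbb Z/p)$, consider the real vector bundle
$$E=\mathrm{Conf}_p\times_{\mathbb Z/p}(\mathbb R^{d+1})^p.$$
Each $f\in V$ defines the section $(Jf(x_1),\dots,Jf(x_p))$. Since $p\ge K_{sob}$, this section is nowhere zero when $f\ne0$. So $E$ has a trivial summand of rank $P$, and the Chern classes of $E\otimes\mathbb C$ vanish in indices above $p(d+1)-P$.

The bundle $E\otimes\mathbb C$ is a sum of $d+1$ copies of $\bigoplus_{k=0}^{p-1}\Lambda^{\otimes k}$, where $\Lambda$ is the line bundle of a generating character of $\mathbb Z/p$. Let $u$ be the first Chern class of $\Lambda$ modulo $p$. It is pulled back from the polynomial generator in $H^2(B\mathbb Z/p;\mathbb F_p)$. Modulo $p$, the total Chern class of $E\otimes\mathbb C$ is
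$$\prod_{k=0}^{p-1}(1+ku)^{d+1}=(1-u^{p-1})^{d+1}.$$

Take $j=\lfloor(d-1)/2\rfloor$. The Chern class of index $j(p-1)$ is $\pm\binom{d+1}ju^{j(p-1)}$. The binomial coefficient is nonzero modulo $p$, because $p>d+1$. The power of $u$ is nonzero by the cited theorem, because its degree is $2j(p-1)\le(d-1)(p-1)$. Thus $j(p-1)\le p(d+1)-P$, which rearranges to
$$P\le(d+1-j)\,p+j\le(\lfloor d/2\rfloor+2)\,p+d.\qquad∎$$
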